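# Sample Complexity Without ε or δ in Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration algorithm is normally told the accuracy $\epsilon$ and the failure probability $\delta$ at which it will be judged. We determine what one policy can achieve when it is told neither and must be $(\epsilon,\delta)$-PAC for every pair. In $K$-armed bandits, a bound of order $\epsilon^{-\alpha}\log^\beta(1/\delta)$ is attainable if and only if $\alpha\ge2$ and $1/\alpha+1/\beta\le1$. At the minimax rate the optimal bound is $\Theta(K\log^2(1/\delta)/\epsilon^2)$, and we find the trade-off up to universal constants. The upper bounds come from a black-box reduction to regret minimization. It also gives $\tilde O(SAH^3\log^2(1/\delta)/\epsilon^2)$ in episodic MDPs and $\tilde O((d+\log(1/\delta))^2/\epsilon^2)$ in linear bandits, with matching lower bounds in $\delta$. In particular, we obtain near-optimal expected sample complexity in both models, which Sukenik and Merlis (2026) left open. Finally, for problems with finitely many decisions or mean-reward functions, we show that the attainable tails of sample complexity are essentially those of the last time the average regret exceeds $\epsilon$.

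## 1 Introduction

The sample complexity of exploration (Kakade, 2003) counts the rounds, over an infinite horizon, in which an agent's policy is more than $\epsilon$ from optimal. A PAC algorithm receives $\epsilon$ and $\delta$ and bounds this count with probability $1-\delta$, typically by a multiple of $\log(1/\delta)/\epsilon^2$.

Each input limits the guarantee. The algorithm may stop improving at accuracy $\epsilon$, and with probability $\delta$ it may err forever. Uniform-PAC algorithms (Dann et al., 2017) remove the first input. Sukenik and Merlis (2026) removed both by bounding the *expected* count. They showed that this requires randomization, and that Thompson sampling achieves $O(K^3/\epsilon^2)$ on $K$ arms. Markov's inequality then gives a PAC bound for every $\delta$, but with $1/\delta$ in place of $\log(1/\delta)$. Their results cover only multi-armed bandits.

We ask how much it really costs to be told neither parameter. Write $L=\ln(e/\delta)$.

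For $K$ arms we answer the question up to universal constants (Theorem 1). One policy has PAC bound $O(KL^2/\epsilon^2)$ for all $\epsilon$ and $\delta$, and hence the optimal expected sample complexity $O(K/\epsilon^2)$. No policy with that expectation can remove the square. More generally, the exponents of $1/\epsilon$ and $L$ trade off as Hölder conjugates.

The same law holds far beyond finitely many arms (Theorem 2). We convert any algorithm with an expected regret bound into such a policy, provided it uses few distinct decisions or the problem is finite. This covers tabular MDPs, linear bandits, Lipschitz bandits and every finite model class.

Lastly, we give an instance-by-instance version (Theorem 3). In a finite problem, any algorithm can be slowed down so that its sample complexity is controlled by its own average regret.

## 2 Related Work

Uniform-PAC bounds are known for tabular MDPs (Dann et al., 2017), linear models (He et al., 2021) and classes of bounded eluder dimension (Wu et al., 2023). Liu et al. (2024) bound the gap in every round. All these algorithms take $\delta$ as input. The closest work is Sukenik and Merlis (2026), whose use of randomized policies is our starting point. They propose tabular MDPs and linear bandits as open directions.

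Independence from $\delta$ is better understood for regret. Untuned algorithms pay $\log(1/\delta)$ where tuned ones pay $\sqrt{\log(1/\delta)}$ (Audibert and Bubeck, 2010; Neu, 2015), and this is necessary (Gerchinovitz and Lattimore, 2016; Lattimore and Szepesvári, 2020, Chapter 17). Simchi-Levi et al. (2022, 2023) study the trade-off between the mean and tail of regret. Fan and Glynn (2021) show that logarithmic regret forces heavy tails, and Bubeck et al. (2008) relate regret to identification error. Our lower bound uses the same change of measure as these works. The main contribution is attaining it for sample complexity, which is infinite for deterministic no-regret algorithms (Dann et al., 2017).

We borrow several tools. The bonus of order $1/k$ is from Simchi-Levi et al. (2022). Playing a decision with probability inversely proportional to its estimated gap is due to Abe and Long (1999); see also Foster and Rakhlin (2020). Optimism over base learners appears in Cutkosky et al. (2020). Fiegel et al. (2026) mix an exploring learner with its own output to obtain last-iterate convergence in games, at a polynomial loss in rate. We avoid such a loss by adapting the mixing weight to each proposed decision.

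## 3 Setting

### 3.1 Decision Problems

A *problem* consists of a decision set and a class of instances. An instance $\nu$ gives each decision $a$ a law $\nu_a$ for a reward in $[0,1]$ and a side observation. Let $\mu(a)$ be the mean reward, $\mu^*=\sup_a\mu(a)$ and $\Delta(a)=\mu^*-\mu(a)$. We extend $\mu$ and $\Delta$ linearly to distributions.

In round $t$ the agent chooses a distribution $\pi_t$ based on the history, plays $A_t\sim\pi_t$ and sees a fresh draw from $\nu_{A_t}$. Its regret is $\mathrm{Reg}(n)=\sum_{t\le n}\Delta(A_t)$. When we call a randomized subroutine, its seed counts as part of the history. Our bandit and MDP policies need no such seed.

In an episodic MDP with $S$ states, $A$ actions and horizon $H$, a round is an episode and a decision is a deterministic policy. Transitions may depend on the step, and initial states are i.i.d. We scale the total reward to $[0,1]$; for totals in $[0,H]$, multiply our bounds by $H^2$.

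A problem has *size at most* $B\ge1$ if it has at most $B$ decisions, or if its instances have at most $e^B$ distinct mean-reward functions.

### 3.2 Sample Complexity and Parameter-Free Policies

The sample complexity is
$$N_\epsilon=\sum_{t\ge1}\mathbf 1\{\Delta(\pi_t)>\epsilon\}.$$
A policy is $(\epsilon,\delta)$-PAC with bound $m\ge1$ if $\Pr(N_\epsilon>m)\le\delta$ on every instance. It is U-ACE (Sukenik and Merlis, 2026) if $\mathbb E N_\epsilon<\infty$ for all $\epsilon$.

**Definition 1.** A policy has *parameter-free bound* $m(\epsilon,\delta)$ if it is $(\epsilon,\delta)$-PAC with that bound for all $\epsilon,\delta\in(0,1)$.

Throughout, $L=\ln(e/\delta)$, and $C$ is a constant that may change between occurrences. The notation $\tilde O(z)$ hides powers of $\ln z$, so the hidden dependence on $\delta$ is only through $\ln L$.

### 3.3 Schedules

A *schedule* is a nonincreasing function $\gamma:(0,\infty)\to(0,\infty)$ such that $t\gamma(t)^2$ is nondecreasing. It is necessarily continuous. It describes the gap that the agent is willing to incur at time $t$. Define
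$$f(\epsilon)=\inf\{t:\gamma(t)\le\epsilon\},\qquad g(u)=\inf\{t:t\gamma(t)\ge u\}.$$
Thus $f(\epsilon)$ is the time at which the allowed gap reaches $\epsilon$, and $g(u)$ is the time needed to afford regret $u$. For $\kappa\ge1$,
$$\kappa t\,\gamma(\kappa t)\ge\sqrt\kappa\;t\gamma(t),\qquad\text{and so}\qquad g(\kappa u)\le\kappa^2g(u).\tag{1}$$
The definitions also give $\max\{f(\epsilon),g(u)\}\ge u/\epsilon$.

## 4 Properties of Parameter-Free Policies

A parameter-free bound $s(\epsilon)L^\beta$ implies the other usual guarantees. Integrating the tail gives $\mathbb EN_\epsilon\le C_\beta s(\epsilon)$, so the policy is U-ACE and $\Delta(\pi_t)\to0$ almost surely. A union bound over $\epsilon=2^{-i}$ gives a Uniform-PAC bound for every $\delta$. Expected regret is controlled by the identity used by Sukenik and Merlis (2026):
$$\mathbb E\,\mathrm{Reg}(t)=\int_0^1\sum_{s\le t}\Pr(\Delta(\pi_s)>y)\,dy\le\int_0^1\min\{t,\mathbb EN_y\}\,dy.\tag{2}$$

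The obstacle is that confidence has to be paid for with regret.

**Definition 2.** A problem *contains $K\ge2$ arms at scale $\epsilon$* if it has instances $\nu^0,\dots,\nu^{K-1}$ such that, for every decision $a$,
$$\Delta^0(a)+\Delta^i(a)\ge3\epsilon\quad(i\ge1),\qquad\sum_{i\ge1}\mathrm{KL}(\nu^0_a\|\nu^i_a)\le32\epsilon\,\Delta^0(a).$$

For $\epsilon\le1/24$, the $K$-armed Bernoulli problem has this property (Appendix B).

**Proposition 1.** *Suppose a policy is $(\epsilon,\delta)$-PAC with bound $m$ on these instances, where $\delta\le1/8$. Then for every integer $t>2m$,*
$$\mathbb E_{\nu^0}\mathrm{Reg}(t)\ge\frac{KL}{320\,\epsilon}.$$

Hence no policy with sublinear regret has a parameter-free bound linear in $L$. A policy with logarithmic regret needs a bound polynomial in $1/\delta$. For such policies, the polynomial loss from Markov's inequality is unavoidable.

## 5 Algorithms for Parameter-Free Exploration

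Our policies run an *explorer*, which is an algorithm that proposes one decision at a time and waits for its outcome. Each proposal comes with a forecast $\hat\mu\in[0,1]$ of its mean and a radius $r\ge0$. Forecasts are empirical means or exponentially weighted averages (Appendix C.2). A proposal that looks bad is played with small probability until it goes through.

> **Throttled round** with level $\eta$, fallback distribution $\phi$ and reference value $v$.
> 1. For the pending proposal $a$, set $w=\min\{1,(v-\hat\mu+r)_+\}$ and $q=\min\{1,\eta/w\}$, with $q=1$ if $w=0$.
> 2. Play $a$ with probability $q$, and otherwise draw a decision from $\phi$.
> 3. If the decision played equals $a$, the proposal is *executed*: give the outcome to the explorer and the forecaster. Otherwise discard the outcome.

The first algorithm restarts the explorer with growing regret budgets.

> **Algorithm 1 (Scheduled throttling).** Input: a schedule $\gamma$. Start with any point mass $\phi$ and $v=0$. For epochs $j=1,2,\dots$:
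> 1. Set $T_j=2^j$, $\eta_j=\gamma(T_j)/7$ and $U_j=T_j\eta_j/24$.
> 2. Start a fresh explorer with budget $U_j$, and play $T_j$ throttled rounds at level $\eta_j$.
> 3. Let $a_1,\dots,a_M$ be the executed proposals and $Y_1,\dots,Y_M$ their rewards. If $M=0$, set $v=0$. Otherwise set
> $$v=\max_{1\le k\le M}\frac{Y_1+\dots+Y_k-U_j}{k},$$
> and let $\phi$ be the empirical distribution of $a_1,\dots,a_k$ for a maximizing $k$.

Step 3 is what removes $\delta$. A short prefix of the run has modest accuracy with overwhelming probability, while a long prefix has high accuracy with moderate probability. The penalized maximum inherits all these guarantees at once.

### 5.1 Multi-Armed Bandits

With budget $U$, the explorer proposes the arm maximizing its empirical mean plus $U/(4Kk)$, where $k$ counts that arm's executions in the current epoch.

**Theorem 1.** *Let $K\ge2$ and let $\gamma$ be any schedule. There is a universal constant $C$ with the following properties.*

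*(a) On $K$-armed bandits, Algorithm 1 has parameter-free bound*
$$C\big(f(\epsilon)+g(KL/\epsilon)\big),$$
*and $\mathbb EN_\epsilon\le C(f(\epsilon)+g(K/\epsilon))$.*

*(b) Suppose a policy has $\mathbb EN_y\le\kappa f(y)$ for all $y\in(0,1)$ on all Bernoulli instances, where $\kappa\ge1$. For $\epsilon\le1/24$ and $\delta\le1/8$, every $(\epsilon,\delta)$-PAC bound for it is at least $g(KL/\epsilon)/(C\kappa)$.*

*Proof sketch.* Fix an accuracy $x$. The explorer's first $U/x$ proposals cost regret at most $U$, except with probability $e^{-\Omega(Ux/K)}$. A proposal waits about $1+w/\eta$ rounds, so this prefix is executed within the epoch. The next fallback is then $O(x)$-optimal. After that, a round can be bad only through a large forecast error, and these are rare. See Appendix C.4. ∎

If $f(\epsilon)\ge K/\epsilon^2$, as any worst-case expectation bound must satisfy up to a constant, then $g(K/\epsilon)\le f(\epsilon)$. The policy in (a) then meets the hypothesis of (b), so its dependence on $\delta$ is optimal. Three schedules illustrate the theorem:

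- **Nothing known.** The schedule $\sqrt{K/t}$ gives $O(KL^2/\epsilon^2)$ and $\mathbb EN_\epsilon=O(K/\epsilon^2)$. This closes, with a different algorithm, the gap between $K$ and $K^3$ in Sukenik and Merlis (2026).
- **Known $\epsilon$.** The constant schedule $\epsilon$ gives $O(KL/\epsilon^2)$ at that accuracy, for every $\delta$.
- **Preferred confidence $L_0$.** The schedule $\sqrt{KL_0/t}$ gives $O(K(L_0+L^2/L_0)/\epsilon^2)$.

So either parameter can be dropped at constant cost, but dropping both squares the logarithm.

**Corollary 1.** *Fix $K\ge2$ and $\alpha,\beta>0$. Some policy has parameter-free bound $O(\epsilon^{-\alpha}L^\beta)$ on $K$-armed bandits if and only if $\alpha\ge2$ and $1/\alpha+1/\beta\le1$.*

### 5.2 Structured Problems

We now build the explorer from arbitrary tuned algorithms. Fix $p\ge2$, $c\ge0$ and $D_0,D\ge1$, and let
$$\xi(n,\ell)=\Big(\frac{D_0+D\ell}{n}\Big)^{1/p}\ln^c(en).$$

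**Definition 3.** A problem is *$(D_0,D,p,c)$-learnable* if the following two conditions hold.

- For every $n$ and $\ell\ge1$, some algorithm has $\Pr(\mathrm{Reg}(n)>n\xi(n,\ell))\le e^{-\ell}$ on all instances.
- Either the problem has size at most $D_0$, or each of these algorithms plays at most $n\xi(n,\ell)^2$ distinct decisions.

A bound in expectation is enough.

**Proposition 2.** *Let $\xi_0(n)=(D/n)^{1/p}\ln^c(en)$. Suppose that for every $n$ some algorithm has $\mathbb E\,\mathrm{Reg}(n)\le n\xi_0(n)$ on all instances. Suppose also that these algorithms play at most $n\xi_0(n)^2$ distinct decisions, or that the problem has size at most $D_0$. Then the problem is $(D_0,43^pD,p,c)$-learnable.*

**Theorem 2.** *For every $(D_0,D,p,c)$-learnable problem and every schedule, Algorithm 1 with a suitable explorer has parameter-free bound*
$$C\Big(f(\epsilon)+g(u)\ln^C\big(e+g(u)\big)\Big),\qquad u=(D_0+DL)\,\epsilon^{1-p},$$
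*where $C$ depends only on $p$ and $c$. For $\gamma(t)=((D_0+D)/t)^{1/p}$, this is*
$$\tilde O\left(\frac{D_0+D}{\epsilon^p}\Big(\frac{D_0+DL}{D_0+D}\Big)^{p/(p-1)}\right).\tag{3}$$

*Proof sketch.* The explorer runs the tuned algorithms with doubling horizons and *decreasing* confidence, chosen so that every run has the same regret allowance. This reproduces the property of the bandit explorer, up to logarithms. See Appendix C.5. ∎

**Corollary 2.** *The following parameter-free bounds are attainable. Setting $L=1$ gives a bound on $\mathbb EN_\epsilon$ for the same policy.*

| Problem | Expected regret | Parameter-free bound |
|---|---|---|
| Episodic MDPs | $\tilde O(\sqrt{SAHt})$ | $\tilde O(SAH\,L^2/\epsilon^2)$ |
| Linear bandits in $\mathbb R^d$, fixed action set | $\tilde O(d\sqrt t)$ | $\tilde O((d^2+L^2)/\epsilon^2)$ |
| Lipschitz bandits on $[0,1]^d$, $d$ fixed | $\tilde O(t^{(d+1)/(d+2)})$ | $\tilde O(\epsilon^{-d-2}L^{(d+2)/(d+1)})$ |
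| Size at most $B$, minimax regret $\tilde O(\sqrt{Dt})$ | $\tilde O(\sqrt{(B+D)t})$ | $\tilde O((B+DL^2)/\epsilon^2)$ |

*In the first three rows, the term containing $L$ is necessary in the worst case, up to logarithmic factors, for every policy with the listed regret. Here $\epsilon\le1/24$ and $\delta\le1/8$. For linear bandits we assume $d\ge2$, and for MDPs $S\ge3$, $A\ge2$ and $H\ge2\log_2S$.*

The regrets in the first three rows are the minimax rates. By (2), the corresponding expected sample complexities cannot be improved beyond logarithmic factors.

### 5.3 Arbitrary Algorithms

Proposition 1 need not apply when information is free. A general description is still possible. For an algorithm run forever, let
$$\sigma_\epsilon=\sup\{n\ge0:\mathrm{Reg}(n)\ge\epsilon n\}$$
be the last time its average regret is at least $\epsilon$.

> **Algorithm 2 (Adaptive throttling).** Use one run of the given algorithm as the explorer, with $r=0$, and play its first proposal. For epochs $j=1,2,\dots$:
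> 1. Let $\phi$ be the empirical distribution of the $2^{j-1}$ executed proposals, and let $v$ be their average reward.
> 2. Play blocks of $8\cdot2^j$ throttled rounds at levels $2^{-j},2^{-j+1},\dots,1$. End the epoch as soon as $2^j$ proposals have been executed in total.

**Theorem 3.** *Fix any instance and any $\epsilon,\delta\in(0,1)$.*

*(a) In a problem of size at most $B$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$N_\epsilon\le Cs\ln s,\qquad s=\sigma_{\epsilon/10}+\frac{B+L}{\epsilon^2}.$$
*Here $\sigma$ refers to the simulated run of the given algorithm, and $C$ is universal.*

*(b) Conversely, every policy satisfies, with probability at least $1-\delta$,*
$$\sigma_{3\epsilon}\le\frac1\epsilon\Big(L+2\int_\epsilon^1N_y\,dy\Big).$$

Suppose a policy has parameter-free bound $m$, with $\epsilon\,m(\epsilon,\delta)$ nonincreasing in $\epsilon$. Summing over $k=\lceil\log_2(1/\epsilon)\rceil$ dyadic scales bounds the integral in (b) by $k\epsilon\,m(\epsilon,\delta/k)$ with probability $1-\delta$. So, above the threshold $(B+L)/\epsilon^2$, such a bound is attainable for $N_\epsilon$ exactly when it is attainable for $\sigma_\epsilon$, up to logarithmic factors in the bound and in $\delta$, and a constant factor in $\epsilon$.

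## 6 Conclusions and Future Work

Permanent failure can be eliminated from PAC exploration without giving up the minimax rate. The cost is a conjugate exponent on $\log(1/\delta)$, which is a square for problems with $\sqrt t$ regret.

Our characterization is tight up to constants for multi-armed bandits, and up to logarithmic factors for MDPs, linear bandits and Lipschitz bandits. It assumes that the allowed gap decays no faster than $t^{-1/2}$. We have not optimized constants or treated adversarial contexts, where a fallback chosen from past rewards need not be safe. Sharp instance-dependent versions of the trade-off also remain open.

# Supplementary Materials

## A Prerequisites

### A.1 Useful Facts

**Fact 1.** Let $Z_s\in[0,1]$ be adapted, with conditional means $z_s$, and let $u,x>0$. All sums are over $s\le k$.

(a) For either sign, $\Pr(\exists k:\pm\sum(Z_s-z_s)\ge u+kx)\le e^{-8ux}$. In particular, for fixed $k$, a one-sided deviation of size $y$ has probability at most $e^{-2y^2/k}$.

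(b) $\Pr(\exists k:\sum z_s\ge2\sum Z_s+2u)\le e^{-u}$.

(c) $\Pr(\exists k:\sum Z_s\ge2\sum z_s+u)\le e^{-u}$.

*Proof.* Apply Ville's inequality to the exponentials of $\sum(\pm8x(Z_s-z_s)-8x^2)$, $\sum(z_s/2-Z_s)$ and $\sum(Z_s-2z_s)$. The first is a supermartingale by Hoeffding's lemma. The others are supermartingales because $e^{-Z}\le1-Z/2$ and $e^Z\le1+2Z$ on $[0,1]$. ∎

**Fact 2** (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. The divergence between the laws of $t$ rounds under $\nu$ and $\nu'$ is $\mathbb E_\nu\sum_{s\le t}\mathrm{KL}(\nu_{A_s}\|\nu'_{A_s})$.

**Fact 3.** We use three published algorithms.

(a) MVP has regret $O\big(\sqrt{SAHn\ln^5(SAHn/\delta)}\big)$ with probability $1-\delta$, in our normalization (Zhang et al., 2024, Theorem 1). It changes policy only when a state–action–step count reaches a power of two. It therefore uses $O(SAH\ln(en))$ policies.

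(b) Consider a linear bandit with a fixed compact action set in the unit ball and parameter norm at most $\sqrt d$. Rarely switching OFUL has regret $O(\sqrt{d(d+\ell)n}\,\ln(en))$ with probability $1-e^{-\ell}$ (Abbasi-Yadkori et al., 2011, Theorem 4). It changes action only when the design determinant doubles, which happens $O(d\ln(en))$ times.

(c) MOSS has expected regret $O(\sqrt{Kn})$ on $K$ arms (Audibert and Bubeck, 2010).

### A.2 The Table Model

Whether a proposal is executed is determined before its outcome is drawn. The executed proposals and their outcomes may therefore be generated in advance, as an initial segment of an ordinary run of the explorer. Alternatively, the executed outcomes of each decision may be read from its own i.i.d. table. Both constructions give the same law, and we use whichever suits the event being bounded.

## B Properties of Parameter-Free Policies – Omitted Proofs

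**Proof of Proposition 1.** Let $E$ be the event that $\Delta^0(\pi_s)>\epsilon$ for at least $t/2$ rounds $s\le t$. Since $t/2>m$, we have $P_0(E)\le\delta$. On $E^c$, more than $t/2$ rounds have $\Delta^0(\pi_s)\le\epsilon$, and hence $\Delta^i(\pi_s)\ge2\epsilon$. So $P_i(E^c)\le\delta$.

Fact 2 gives $\mathrm{KL}(P_0\|P_i)\ge\ln(1/(4\delta))\ge L/5$. Summing over $i\ge1$,
$$\frac{KL}{10}\le\sum_{i\ge1}\mathrm{KL}(P_0\|P_i)\le32\epsilon\,\mathbb E_{\nu^0}\mathrm{Reg}(t).\qquad∎$$

**Problems that contain many arms.** Let $\epsilon\le1/24$ and use Bernoulli rewards. For $0\le y\le6\epsilon$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)=-\tfrac12\ln(1-4y^2)\le\tfrac83y^2\le32\epsilon\cdot3\epsilon.$$

*Bandits.* In $\nu^0$, arm $0$ has mean $\frac12+3\epsilon$ and all others have mean $\frac12$. In $\nu^i$, raise arm $i$ to $\frac12+6\epsilon$. Definition 2 follows. Using the standard basis as actions gives a linear bandit with $K=d$.

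*Lipschitz bandits.* We use the sup norm. Take $K=\lfloor1/(12\epsilon)\rfloor^d$ cubes of side $12\epsilon$ with disjoint interiors. The mean in $\nu^0$ is $\frac12$ plus a tent of height $3\epsilon$ in cube $0$. In $\nu^i$, add a tent of height $6\epsilon$ in cube $i$. Inside cube $i$ we have $\Delta^0=3\epsilon$. Outside it, the two instances agree and $\Delta^i\ge3\epsilon$.

*MDPs.* Following Domingues et al. (2021), the agent may wait in the initial state and then enter a deterministic binary tree with between $S/4$ and $(S-1)/2$ leaves. An action at a leaf yields a Bernoulli reward and moves to an absorbing state with no reward. Leaves are reachable at $H/2$ or more different steps. The reachable triples (step, leaf, action) thus form $K\ge SAH/8$ arms, to which we assign the means above. A policy that reaches no leaf has zero reward and zero divergence, so it also satisfies Definition 2.

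## C Algorithms – Omitted Proofs

### C.1 Throttled Rounds

Fix an instance and $x\in(0,1]$. The *surprise* of a proposal is $\zeta=(|\hat\mu-\mu(a)|-r)_+$, which lies in $[0,1]$. Let $W(x)$ be the sum of $\zeta\mathbf 1\{\zeta>x\}$ over all proposals ever executed.

**Lemma 1.**

*(a) In every throttled round, $\Delta(\pi_t)\le\max\{\Delta(\phi),\mu^*-v\}+\eta+q\zeta$.*

*(b) If $v\le\mu^*+x$, then $w\le2x+\Delta(a)+2r+\zeta\mathbf 1\{\zeta>x\}$.*

*(c) Except with probability $e^{-y}$, at most $2(W(x)+y)/x$ rounds have $q\zeta>x$.*

*(d) Consider a block of $T$ rounds at level $\eta\le1$, starting at a stopping time. Call it* slow *if it is completed and the sum of $\eta+w$ over its executed proposals is at most $T\eta/4$. It is slow with probability at most $e^{-T\eta/4}$.*

*Proof.* (a) If $w<1$, then
$$\Delta(a)=(\mu^*-v)+(v-\hat\mu+r)+(\hat\mu-\mu(a)-r)\le(\mu^*-v)_++w+\zeta.$$
If $w=1$, the same bound holds because $\Delta(a)\le1$. Now use $\Delta(\pi_t)=(1-q)\Delta(\phi)+q\Delta(a)$ and $qw\le\eta$.

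(b) We have $v-\hat\mu+r\le x+\Delta(a)+\zeta+2r$, and $\zeta\le x+\zeta\mathbf 1\{\zeta>x\}$.

(c) The variables $Z_t=\mathbf 1\{A_t=a\}\,\zeta\mathbf 1\{\zeta>x\}$ sum to $W(x)$. Their conditional mean exceeds $x$ whenever $q\zeta>x$. Apply Fact 1(b).

(d) The variables $Z_t=\mathbf 1\{A_t=a\}\max\{\eta,w\}$ lie in $[0,1]$ and have conditional mean at least $\eta$. In a slow block they sum to at most $T\eta/4$. Apply Fact 1(b) with $u=T\eta/4$. ∎

### C.2 Forecasters

We use one of three forecasters. An empty average is $0$.

1. *At most $B$ decisions.* Set $r=0$. Forecast the average of all earlier executed rewards of the proposed decision, across epochs.
2. *At most $e^B$ mean functions.* Set $r=0$. Forecast the average of the values $h(a)$ over mean functions $h$, with weights proportional to $\exp(-\frac12\sum_s(h(a_s)-Y_s)^2)$. The sum runs over all earlier executions.
3. *No size assumption, in Algorithm 1.* Suppose the decision has been executed $k$ times in the current epoch $j$. Forecast the average of those rewards. Set $r=1$ if $k=0$, and otherwise $r=\rho_j/\sqrt k$, where $\rho_j=\sqrt{2\ln T_j}$. In this case put $B=1$.

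**Lemma 2.** *In all three cases, $\Pr(W(x)>22(B+L)/x)\le e^{-L}$.*

*Proof. Case 1.* Let $d_k$ be the absolute error of the mean of the first $k$ entries in the table of decision $a$. Then $W(x)\le\sum_aW_a$, where the variables $W_a=1+\sum_{k\ge1}d_k\mathbf 1\{d_k>x\}$ are independent.

Hoeffding's inequality gives $\mathbb Ed_k^{2i}\le2\,i!\,(2k)^{-i}$ for integers $i\ge1$. By Cauchy–Schwarz,
$$\|d_k\mathbf 1\{d_k>x\}\|_i\le\sqrt{2i/k}\;e^{-kx^2/i}.$$
Summing over $k$ and comparing with an integral gives $\|W_a\|_i\le1+\sqrt{2\pi}\,i/x\le4i/x$. Since $i!\ge(i/e)^i$, it follows that $\mathbb Ee^{xW_a/(8e)}\le2$. Independence, Markov's inequality and $8e<22$ finish this case.

*Case 2.* The map $z\mapsto e^{-(z-Y)^2/2}$ is concave on $[0,1]$. Each execution therefore multiplies the total weight by at most $e^{-(\hat\mu-Y)^2/2}$. Comparing with the weight of the true mean function, and writing $d_s=\hat\mu_s-\mu(a_s)$, gives at all times
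$$\sum d_s^2-2\sum d_s(Y_s-\mu(a_s))\le2B.$$
By Hoeffding's lemma and Ville's inequality, except with probability $e^{-L}$ we have $2\sum d_s(Y_s-\mu(a_s))\le\frac12\sum d_s^2+L$ at all times. Then $xW(x)\le\sum d_s^2\le4B+2L$.

*Case 3.* When a decision is first proposed in epoch $j$, draw a fresh table for its executions in that epoch. With $d_k$ as in Case 1, put $V=\max_{1\le k\le T_j}(\sqrt k\,d_k-\rho_j)_+$. Conditionally on everything drawn earlier,
$$\Pr(V>z)\le2T_je^{-2(\rho_j+z)^2}\le2T_j^{-3}e^{-2z^2},$$
so $\mathbb Ee^{V^2}\le1+2T_j^{-3}$.

Epoch $j$ uses at most $T_j$ tables. Summing over all tables, we get $\mathbb E\exp(\sum V^2)\le\exp(\sum_j2T_j^{-2})<e$. Hence $\sum V^2\le1+L$ except with probability $e^{-L}$.

The surprise is zero at count $0$ and at most $V/\sqrt k$ at count $k$. Each table thus contributes at most $\sum_{1\le k<V^2/x^2}V/\sqrt k\le2V^2/x$ to $W(x)$. ∎

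### C.3 Analysis of Algorithm 1

The *cost* of a proposal is $\Delta(a)+r$. Let $\psi_j(x)$ be the probability that, in an ordinary run of the explorer of epoch $j$, the first $\lceil U_j/x\rceil$ proposals have total cost above $U_j$.

**Lemma 3.** *If $\eta_J\le x\le1$, then*
$$\Pr(N_{7x}>5T_J)\le\Pr(W(x)>U_J)+\sum_{j\ge J}\big(\psi_j(x)+4e^{-U_jx}\big).$$

*Proof.* By Fact 1(a) and Lemma 1(c,d), all of the following hold outside an event of the stated probability. First, $W(x)\le U_J$, and at most $4U_J/x\le T_J/6$ rounds have $q\zeta>x$. Second, in every epoch $j\ge J$, with $n=\lceil U_j/x\rceil$:

1. $\big|\sum_{s\le k}(Y_s-\mu(a_s))\big|\le U_j+kx$ for all $k\le M$;
2. the first $\min\{M,n\}$ executed proposals cost at most $U_j$;
3. the epoch is not slow.

By property 1, the values chosen at the end of any epoch $j\ge J$ satisfy
$$v\le\mu(\phi)+x\le\mu^*+x.\tag{4}$$
This also holds when $M=0$, since then $v=0$.

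Now let $j\ge J+1$, so that (4) holds during epoch $j$. We claim that $M\ge n$. Otherwise $Mx<U_j$, and Lemma 1(b) gives
$$\sum_{s\le M}(\eta_j+w_s)\le3Mx+2U_j+W(x)\le6U_j=T_j\eta_j/4.$$
This contradicts property 3.

The prefix of length $n$ is therefore available in step 3 of the algorithm. By properties 1 and 2, the new reference value satisfies
$$v\ge\mu^*-x-3U_j/n\ge\mu^*-4x.$$
By (4), the new fallback has $\Delta(\phi)\le5x$.

In every epoch $j\ge J+2$, Lemma 1(a) now gives $\Delta(\pi_t)\le6x+q\zeta$. These epochs contain at most $T_J/6$ rounds with gap above $7x$. The earlier epochs contain fewer than $4T_J$ rounds. ∎

### C.4 Proofs of Theorem 1 and Corollary 1

Consider $I$ streams of rewards in $[0,1]$. A stream with $k$ draws and total reward $\Sigma$ has *index* $(\Sigma+G)/k$, which is infinite when $k=0$. The *index rule with bonus $G$* draws from a stream of largest index.

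**Lemma 4.** *If some stream's index never falls below $\lambda\le1$, the first $n$ draws have total reward at least $n\lambda-I(G+1)$.*

*Proof.* A stream drawn $k\ge2$ times had index at least $\lambda$ just before its last draw. Its total is therefore at least $(k-1)\lambda-G\ge k\lambda-G-1$. The last bound is trivial for $k\le1$. Sum over streams. ∎

**Proof of Theorem 1(a).** The explorer is the index rule on the arms with $G=U/(4K)$, and we use forecaster 1. We first show that
$$\psi_j(x)\le2e^{-U_jx/(16K)}.\tag{5}$$
Write $U=U_j$. If $U<4K$, the right side exceeds one. Otherwise $n=\lceil U/x\rceil\le2U/x$.

By Fact 1(a), an optimal arm's index stays above $\mu^*-x/8$ except with probability $e^{-Gx}$. Also $\sum_{s\le n}(Y_s-\mu(a_s))\le U/4$ except with probability $e^{-Ux/16}$. When both hold, Lemma 4 gives
$$\mathrm{Reg}(n)\le nx/8+K(G+1)+U/4\le U.$$
This proves (5).

Assume $f(\epsilon)<\infty$ and set $x=\epsilon/7$. Let $J$ be the first epoch with $T_J\ge f(\epsilon)$ and $U_Jx\ge48KL$. Then $\eta_J\le x$. By (1), $U_{J+i}\ge2^{i/2}U_J\ge(1+i/3)U_J$. Lemmas 2 and 3 give
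$$\Pr(N_\epsilon>5T_J)\le e^{-L}+6\sum_{i\ge0}e^{-3L-i}<e^{1-L}=\delta.$$

Since $U_j=T_j\gamma(T_j)/168$, we have $T_J\le2\max\{1,f(\epsilon),g(CKL/\epsilon)\}$. By (1) and the inequality following it, this is at most $C(f(\epsilon)+g(KL/\epsilon))$. For the expectation, use $g(KL/\epsilon)\le L^2g(K/\epsilon)$ and integrate the tail. ∎

**Proof of Theorem 1(b).** Let $y\ge\gamma(t)$ and $s=t\gamma(t)^2/y^2\le t$. Then $s\gamma(s)^2\le t\gamma(t)^2$, so $\gamma(s)\le y$ and $f(y)\le s$. By (2),
$$\mathbb E\,\mathrm{Reg}(t)\le\int_0^\infty\min\{t,\kappa t\gamma(t)^2/y^2\}\,dy=2\sqrt\kappa\,t\gamma(t).$$
Given a PAC bound $m$, take $t=\lfloor2m\rfloor+1\le3m$. Proposition 1 yields $t\gamma(t)\ge KL/(640\sqrt\kappa\,\epsilon)$. By (1), $3m\ge g(KL/\epsilon)/(640^2\kappa)$. ∎

**Proof of Corollary 1.** For $\alpha\ge2$, let $\alpha'=\alpha/(\alpha-1)\le\alpha$. The schedule $(K/t)^{1/\alpha}$ has
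$$f(\epsilon)=K\epsilon^{-\alpha},\qquad g(KL/\epsilon)=K(L/\epsilon)^{\alpha'}.$$
Theorem 1(a) gives sufficiency whenever $\beta\ge\alpha'$.

For necessity, the bandit instance $\nu^0$ has $\mathrm{Reg}(t)\le3\epsilon t$. Proposition 1 therefore forces $m=\Omega(\epsilon^{-2})$, so $\alpha\ge2$. Integrating the assumed tail gives $\mathbb EN_y=O(y^{-\alpha})$. Theorem 1(b), with $\epsilon$ fixed and $L\to\infty$, then gives $\beta\ge\alpha'$. ∎

### C.5 Proofs of Proposition 2, Theorem 2 and Corollary 2

**Proof of Proposition 2.** Fix $n$ and $\ell$. If $\ell>n$, then $\xi(n,\ell)\ge1$ and any algorithm works. Otherwise set
$$I=\lceil\ell\rceil+1\le3\ell,\qquad h=\lceil n/\ell\rceil\le2n/\ell,\qquad y=\xi_0(h).$$
Since $p\ge2$ and $D\ge1$, we have $hy^2\ge1$.

Form $I$ independent streams. Each runs the given algorithm for $h$ steps and then repeats those $h$ decisions cyclically, with fresh rewards. Choose among the streams by the index rule with $G=5hy$.

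By Markov's inequality, a stream's first $h$ decisions have regret at most $4hy$ with probability at least $3/4$. Its first $k$ decisions then have regret at most $4y(k+h)$, for every $k$. By Fact 1(a), except with probability $e^{-8hy^2}\le e^{-8}$, its total reward never falls more than $y(k+h)$ below the sum of the means. So its index stays above $\mu^*-5y$ with probability at least $1-1/e$.

Some stream has this property except with probability $e^{-I}\le e^{-\ell-1}$. The total reward exceeds the sum of the means by at most $\sqrt{n\ell}$, except with probability $e^{-2\ell}\le e^{-\ell-1}$. Lemma 4 therefore gives, with probability at least $1-e^{-\ell}$,
$$\mathrm{Reg}(n)\le5ny+I(5hy+1)+\sqrt{n\ell}\le43ny.$$
Here we used $hy\ge1$, $Ih\le6n$ and $y\ge\sqrt{\ell/(2n)}$.

Finally, $y\le(D\ell/n)^{1/p}\ln^c(en)$. If each stream uses at most $hy^2$ distinct decisions, together they use at most $6ny^2$. ∎

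**Proof of Theorem 2.** Use forecaster 1 or 2 if the problem has size at most $D_0$, and forecaster 3 otherwise. Put $\Lambda_j=5(j+1)^{c+2}$.

The explorer of epoch $j$ runs phases $i=0,1,\dots$. Phase $i$ uses the tuned algorithm with horizon $2^i$ and confidence $\max\{1,\ell_i\}$, where
$$D_0+D\ell_i=(U_j/\Lambda_j)^p\,2^{-i(p-1)}.$$
When $\ell_i\ge1$ and $i\le j$, its regret allowance is
$$2^i\xi(2^i,\ell_i)\le(j+1)^cU_j/\Lambda_j.\tag{6}$$

Under forecaster 3, a decision used $k$ times in a phase has total radius at most $3\rho_j\sqrt k$. The phase uses at most $2^i\xi(2^i,\ell_i)^2$ decisions. By Cauchy–Schwarz, its total radius is at most $3\rho_j$ times the allowance in (6).

Set $x=\epsilon/7$. Choose $J$ with $T_J\ge f(\epsilon)$ such that, for all $j\ge J$,
$$U_j\ge\Lambda_j^p\,(2/x)^{p-1}\big(D_0+D(L+3j)\big).\tag{7}$$
For such $j$, $n=\lceil U_j/x\rceil\le\min\{T_j,2U_j/x\}$. The first $n$ proposals lie in phases with $2^i\le n$. There are at most $j+1$ of these, and (7) gives $\ell_i\ge L+3j$ in each.

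If all these phases meet their allowances, their total cost is at most
$$(j+1)^{c+1}(1+3\rho_j)\,U_j/\Lambda_j\le U_j.$$
Hence $\psi_j(x)\le(j+1)e^{-L-3j}$. Condition (7) also gives $U_jx\ge22(D_0+L+3j)$. By Lemmas 2 and 3,
$$\Pr(N_\epsilon>5T_J)\le e^{-L}\Big(1+\sum_{j\ge1}(j+5)e^{-3j}\Big)<\delta.$$

It remains to bound $T_J$. The right side of (7) is at most $C(j+1)^bu$, where $b=p(c+2)+1$. By (1), $168U_j\ge u\sqrt{2^j/g(u)}$ once $2^j\ge g(u)$. So (7) holds for every $j$ with
$$2^j\ge C(1+g(u))\ln^{2b}(e+g(u)).$$
Take the first such $J$ with $T_J\ge f(\epsilon)$. Since $\max\{f(\epsilon),g(u)\}\ge1$, the first bound follows. For (3), substitute $g(u)=(D_0+D)\big(u/(D_0+D)\big)^{p/(p-1)}$. ∎

**Proof of Corollary 2.** We check learnability for each row.

- *MDPs.* Fact 3(a) with failure probability $1/(2n)$ gives the hypothesis of Proposition 2 with $p=2$, $c=5/2$, $D_0=1$ and $D=O(SAH\ln^5(eSAH))$.
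- *Linear bandits.* Fact 3(b) gives Definition 3 directly, with $p=2$, $c=1$, $D_0=O(d^2)$ and $D=O(d)$.
- *Lipschitz bandits.* MOSS on a grid of $\lceil n^{1/(d+2)}\rceil^d$ points has expected regret $O(n^{(d+1)/(d+2)})$. Proposition 2 applies with $p=d+2$ and $c=0$.
- *Size at most $B$.* Apply Proposition 2 with $D_0=B$, and use $(B+DL)^2/(B+D)\le2B+2DL^2$.

Equation (3) gives the last column. Integrating the tail gives the expectation bounds, and (2) gives the regret bounds.

For necessity, apply Proposition 1 at $t=\lfloor2m\rfloor+1$ to the examples of Appendix B. They have $K\ge SAH/8$, $K=d$ and $K=\Omega(\epsilon^{-d})$, respectively. Substitute the listed regret and solve for $t$. ∎

### C.6 Proof of Theorem 3

(a) Use forecaster 1 or 2. At level $1$ every proposal is executed. Epoch $j$ therefore lasts at most $8(j+1)2^j$ rounds, and the entire run of the given algorithm is eventually executed.

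Let $x$ be the power of two in $(\epsilon/10,\epsilon/5]$, and put $n_0=22(B+L)/x^2$. Consider the following events:

1. $W(x)\le n_0x$, and at most $3n_0$ rounds have $q\zeta>x$.
2. In every epoch with $2^j\ge n_0$, we have $|v-\mu(\phi)|\le x$, and the block at level $2x$ is not slow.

By Lemmas 2 and 1(c), the first fails with probability at most $2e^{-L}$. By Fact 1(a) and Lemma 1(d), the second fails with probability at most
$$\sum_{j:\,2^j\ge n_0}\big(2e^{-2^jx^2}+e^{-4\cdot2^jx}\big)\le6e^{-22L}.$$
So both hold with probability at least $1-\delta$. Assume that they do.

Take an epoch with $n=2^j\ge n_0$ and $n/2>\sigma_x$. Then $\Delta(\phi)\le x$ and $\mu^*-2x\le v\le\mu^*+x$. The epoch executes $n/2$ proposals. By Lemma 1(b), those executed at level $\eta=2x$ satisfy
$$\sum(\eta+w)\le\tfrac n2\cdot4x+\mathrm{Reg}(n)+W(x)\le4nx=8n\eta/4,$$
where $\mathrm{Reg}$ refers to the simulated run.

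If that block were completed, it would be slow. Hence the level never exceeds $2x$ in this epoch, and Lemma 1(a) gives $\Delta(\pi_t)\le4x+q\zeta$. All such epochs together contribute at most $3n_0$ to $N_\epsilon$.

The remaining epochs have $2^j\le\max\{n_0,2\sigma_x\}\le Cs$. Their total length is at most $Cs\ln s$.

(b) By Fact 1(c), except with probability $e^{-L}$, every $n$ satisfies
$$\mathrm{Reg}(n)\le2\sum_{t\le n}\Delta(\pi_t)+L\le2n\epsilon+2\int_\epsilon^1N_y\,dy+L.$$
Any $n$ with $\mathrm{Reg}(n)\ge3\epsilon n$ therefore obeys the claimed bound. ∎
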